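# Three-Operator Splitting with Stale Gradients: The Sharp Stepsize Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Three-operator splitting becomes much cheaper for non-linear optimal transport when each gradient serves $N$ consecutive iterations. For convex problems, convergence is known for stepsizes $\rho<2/(LN^2)$. We ask how large the stepsize can really be, and answer this up to a factor $1+o(1)$. The largest value of $\rho LN^2$ that ensures convergence on all convex problems tends to $\pi^3/2\approx15.50$. When gradients are computed in parallel with the splitting steps, a case whose convex analysis was open, it tends to $\min_{\pi/3<\omega<\pi}\omega^3/(\sin\omega-\sin2\omega)\approx3.87$. In both cases, quadratically regularized transport between uniform distributions is asymptotically a worst instance. The proofs rest on an equipartition inequality that holds along the iterates for arbitrary non-smooth convex terms.

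## 1 INTRODUCTION

Many variants of optimal transport (OT) minimize a smooth loss over the transportation polytope. Splitting methods handle the constraints through two cheap operations: clipping the entries, and projecting onto the marginal constraints. The gradient of the loss is then the main expense. Lindbäck, Alvarez-Melis and Johansson (2026) therefore proposed asynchronous three-operator splitting (ATOS), which keeps one gradient for a block of $N=\tau+1$ iterations. In its parallel version, the next gradient is computed while the current block runs.

Their convex guarantee requires $\rho<2/(LN^2)$ and does not cover the parallel version. Without constraints, a block is one gradient step of length $N\rho$, which only calls for $\rho<2/(LN)$. This leaves a basic question: *at which stepsize does gradient reuse actually break the method, and which problem breaks it first?*

### Analytical challenges

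**Resonance.** Near a solution, the inner iterations can form a slow, weakly damped rotation. A stale gradient may amplify it, depending on the angle covered in one block.

**Non-smoothness.** Linearization gives only a necessary condition. A matching guarantee must cover iterates that change their active constraints many times, in any dimension.

**Monotonicity is not enough.** For general monotone inclusions and large $N$, the method can diverge once $\rho LN^2>8$ (Proposition 3). A sharp argument has to use the convex functions themselves.

We make three contributions. First, we determine the sharp asymptotic constants for both versions of ATOS. For the sequential version, this enlarges the known stepsize range by the factor $\pi^3/4\approx7.75$. Second, we construct OT problems on which the plans fail to converge beyond these constants. Third, we give explicit conditions for every $N$, which improve the known bound for all $N\ge2$ and cover the parallel version.

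**Notation.** We work in a Euclidean space of arbitrary finite dimension. The matrices with marginals $p,q$ form the affine space $\bar{\mathcal T}(p,q)$, and $\iota_S$ is the indicator function of $S$.

## 2 RELATED WORKS

**Operator-splitting techniques.** Three-operator splitting is due to Davis and Yin (2017), and Mai et al. (2022) adapted Douglas–Rachford splitting to OT on GPUs. The closest work is Lindbäck et al. (2026). Their Lemma 7 shows that the recursion in their proof cannot go beyond $\rho LN^2=6$, but gives no instance on which the method fails. For other splitting methods with fresh evaluations, sharp parameter ranges appear in Nilsson et al. (2025) and Shehu (2026). The former also find that subdifferentials permit more than general monotone operators. Our counterexample uses the known description of Douglas–Rachford splitting on two subspaces as a damped rotation (see Bauschke et al., 2014).

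**Asynchronous optimization.** Unconstrained gradient methods tolerate stepsizes inversely proportional to the delay (Arjevani et al., 2020; Stich and Karimireddy, 2020). Gradient sliding (Lan, 2016) also saves gradient calls, but uses a different inner problem. A resonance similar to ours is known for multiple-time-step integrators (Biesiadecki and Skeel, 1993).

**Multiplier methods.** We treat the smooth term with the multipliers of Zames and Falb (1968), brought to optimization by Lessard et al. (2016). Wang et al. (2019) and Ryu et al. (2020) analyze synchronous three-operator splitting through semidefinite programs. Our new ingredient is Lemma 4, which controls a whole block of proximal steps as its length grows. Stability on quadratics need not extend to convex functions in general, as the heavy-ball example of Lessard et al. shows.

## 3 THREE-OPERATOR SPLITTING

We minimize $f+g+h$, where $f,g$ are closed, convex and proper, and $h$ is convex with an $L$-Lipschitz gradient. Let
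$$\bar T(y,\xi)=y+\operatorname{prox}_{\rho g}\big(2\operatorname{prox}_{\rho f}(y)-y-\rho\xi\big)-\operatorname{prox}_{\rho f}(y).$$
The Davis–Yin operator is $T_{\rm DY}y=\bar T(y,\nabla h(\operatorname{prox}_{\rho f}(y)))$. We assume throughout that it has a fixed point $y^\star$. Then $x^\star=\operatorname{prox}_{\rho f}(y^\star)$ is a minimizer.

### 3.1 Reusing gradients

Let $\mathcal B_k=\{kN,\dots,kN+N-1\}$ and $\sigma\in\{0,1\}$. For $j\in\mathcal B_k$, ATOS computes
$$
\begin{aligned}
x_j&=\operatorname{prox}_{\rho f}(y_j),\\
z_j&=\operatorname{prox}_{\rho g}(2x_j-y_j-\rho\,\xi_{k-\sigma}),\qquad \xi_k=\nabla h(x_{kN}),\\
y_{j+1}&=y_j+z_j-x_j .
\end{aligned}\tag{1}
$$
The *sequential* version $\sigma=0$ iterates the operator $T^{(N-1)}$ of Lindbäck et al. The *parallel* version $\sigma=1$ is their equation 11, with an arbitrary initial buffer $\xi_{-1}$. We write
$$r_0=\|y_0-y^\star\|+\sigma\|\xi_{-1}-\nabla h(x^\star)\|/L .$$
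For OT, $f$ is the indicator of the matrices with entries in $[0,1]$, $g=\iota_{\bar{\mathcal T}(p,q)}$, and $x_j$ is the current plan.

## 4 CONVERGENCE GUARANTEES

Let $\Gamma_\sigma(N)$ be the supremum of all $c$ such that, whenever $\rho LN^2<c$, the sequence $y_j$ converges to a fixed point of $T_{\rm DY}$ for every problem and initialization. Proofs are in the appendices.

**Every block length.** We begin with an explicit condition.

**Proposition 1.** *Let $\vartheta_N=\sqrt{(N+1)(2N+1)/(6N^2)}$. Then $\Gamma_\sigma(N)\ge2/(\sigma+\vartheta_N)^2$ for all $N\ge1$.*

For $\sigma=0$, this allows $\rho L<12/((N+1)(2N+1))$.

**The sharp constants.** Define
$$c_0=\frac{\pi^3}{2}=15.503\ldots,\qquad c_1=\min_{\pi/3<\omega<\pi}\frac{\omega^3}{\sin\omega-\sin2\omega}=3.8715\ldots$$

**Theorem 1.** *For every $\bar c<c_\sigma$ there are $N_0$ and $C$, depending only on $\bar c$, with the following property. If $N\ge N_0$ and $\rho LN^2\le\bar c$, then $y_j$ converges to a fixed point of $T_{\rm DY}$, and*
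$$\sup_j\|y_j-y^\star\|^2+\sum_{j\ge0}\|x_j-z_j\|^2\le Cr_0^2 .$$

**Theorem 2.** *Let $c>c_\sigma$, let $N$ be sufficiently large, and let $\rho LN^2\ge c$. Then there are $n$ and $L'\in(0,L]$ such that, for the $n\times n$ OT problem with*
$$p=q=1_n/n,\qquad h(\gamma)=\tfrac{L'}2\|\gamma-I\|^2,$$
*some initializations arbitrarily close to a fixed point produce plans whose marginal error does not tend to zero.*

**Corollary 1.** $\lim_{N\to\infty}\Gamma_\sigma(N)=c_\sigma$ *for $\sigma=0,1$.*

For transport problems, the guarantees take the following form.

**Corollary 2.** *For OT with a convex loss, under the stepsize condition of Proposition 1 or Theorem 1, the plans converge to an optimal plan. The average of the first $J$ plans has marginal error and suboptimality $O(1/J)$.*

**A frequency criterion.** Theorem 1 follows from a scalar test. Call $(\mu,m)$ *admissible* if
$$\mu(\omega)=\mu_0+\sum_{r\ge1}\mu_r|1-e^{ir\omega}|^2,\qquad m(\omega)=\mu_0+\sum_{r\ne0}m_r(1-e^{ir\omega}),$$
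where the sums are finite, $\mu_0>0$, and $\mu_r,m_r\ge0$. Set
$$G(\omega)=\int_\sigma^{\sigma+1}e^{is\omega}\,ds,\qquad R=\frac{|\mu G-m|^2}{4\omega^2\mu\operatorname{Re}m},\qquad \kappa(\mu,m)=\max\Big\{\sup_{\mathbb R}R,\ 2\sup_{\pi\mathbb Z}R\Big\}.$$
The function $R$ is even, extends continuously to $0$, and vanishes at infinity.

**Theorem 3.** *If an admissible pair satisfies $\bar c\,\kappa(\mu,m)<1$, then the conclusion of Theorem 1 holds for $\bar c$.*

**Proposition 2.** *The infimum of $\kappa(\mu,m)$ over admissible pairs is at most $1/c_\sigma$.*

Here $\omega$ is an angle of rotation per block. The mechanism behind Theorem 3 is that an oscillation of $y$ divides its energy equally between $x$ and $y-x$, while the gradient sees only $x$. Sampling once per block can defeat this division only when $\omega\in\pi\mathbb Z$. This explains the factor $2$ in $\kappa$, and $c_0$ is attained at $\omega=\pi$.

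**Monotone inclusions.** Theorem 1 does not extend to general operators.

**Proposition 3.** *Let $\sigma=0$ and $\rho LN^2=c>8$. Replace $\partial f,\partial g$ by maximally monotone operators and $\nabla h$ by a $1/L$-cocoercive operator. For all large $N$, iteration (1) can diverge.*

## 5 NUMERICAL VALUES

The constants $c_\sigma$ are limits, and short blocks need smaller values. The table evaluates Proposition 1 and the exact two-cycles (3) of Appendix A for the sequential version. Its entries come from these formulas, not from simulations.

| $N$ | Converges if $\rho LN^2\le$ | Can cycle if $\rho LN^2\ge$ | Size $n$ |
|---|---|---|---|
| 4 | 4.26 | 6.85 | 5 |
| 8 | 5.01 | 9.63 | 11 |
| 16 | 5.47 | 11.93 | 33 |

## 6 CONCLUDING REMARKS

For long blocks, a single planar oscillation determines when ATOS converges on all convex problems. Overlapping the gradient computation with the splitting steps costs a factor $c_0/c_1\approx4.004$ in the stepsize. We have not computed $N_0$, and the exact thresholds for fixed $N$ remain open. So does the sharp constant for arbitrary bounded delays.

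## A COUNTEREXAMPLES

**Proof of Theorem 2.** Let $n\ge2$, $s=\rho L'$, and $\mathbf J=1_n1_n^\top$. Since $\mathbf J$ is normal to $\bar{\mathcal T}(p,q)$, substitution shows that
$$y^\star=I/n-s(1-1/n)(\mathbf J-I)$$
is a fixed point, with $x^\star=I/n$. Near $y^\star$, clipping keeps the diagonal and sets all other entries to zero.

Identify the span of $I$ and $\mathbf J$ isometrically with $\mathbb C$, sending $I/\sqrt n$ to $1$ and $(I-\mathbf J)/\sqrt{n(n-1)}$ to $i$. The tangent direction $I-\mathbf J/n$ then has argument $\theta=\arcsin n^{-1/2}$. On small errors $\eta_j=y_j-y^\star$ in this plane, the two proximal maps act as the projections onto $\mathbb R$ and $e^{i\theta}\mathbb R$. Hence
$$\eta_{j+1}=\lambda\big(\eta_j-s\operatorname{Re}\eta_{(k-\sigma)N}\big),\qquad\lambda=e^{i\theta}\cos\theta,$$
where $\operatorname{Re}\eta_{-N}$ encodes the initial buffer. With $\Lambda=\lambda^N$, one block gives
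$$\eta_{(k+1)N}=\Lambda\eta_{kN}-is\cot\theta\,(1-\Lambda)\operatorname{Re}\eta_{(k-\sigma)N}.\tag{2}$$
This real linear recursion has characteristic polynomial
$$\chi(\zeta)=\zeta^\sigma(\zeta-\Lambda)(\zeta-\bar\Lambda)+s\cot\theta\,(\operatorname{Im}\Lambda)(\zeta-1).$$
In particular, for $\sigma=0$ and $\operatorname{Im}\Lambda>0$, it has a two-cycle at
$$s=\frac{|1+\Lambda|^2\tan\theta}{2\operatorname{Im}\Lambda}.\tag{3}$$

Take $s=c/N^2$. For $n$ of order $N^2$, consecutive values of $N\theta$ differ by $O(N^{-2})$.

If $\sigma=0$, choose $n$ with $N\theta=\pi-\pi^2/(2N)+O(N^{-2})$. Then $1+\Lambda=\frac{\pi^2}{2N}(1+i)+O(N^{-2})$, so
$$\chi(-1)=\pi N^{-2}(\pi^3/2-c)+O(N^{-3})<0 .$$
Thus $\chi$ has a root below $-1$.

If $\sigma=1$, choose $N\theta=\omega+O(N^{-2})$, where $\omega$ attains the minimum defining $c_1$. Then $|\Lambda|=1-\omega^2/(2N)+O(N^{-2})$. The simple root near $\Lambda$ satisfies
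$$\frac\zeta\Lambda=1-\frac{c}{2iN\omega}(\Lambda^{-1}-\Lambda^{-2})+O(N^{-2}),$$
and therefore
$$|\zeta|=1+\frac1{2N}\Big(c\,\frac{\sin\omega-\sin2\omega}{\omega}-\omega^2\Big)+O(N^{-2})>1 .$$

At $s=0$, the spectral radius is $|\Lambda|<1$. In both cases it therefore equals one at some $s\in(0,c/N^2)$, and we set $L'=s/\rho\le L$. Recursion (2) then has a bounded solution that does not tend to zero. A small multiple of it stays, at every inner step, in the region where (2) describes ATOS exactly. Since $|\Lambda|<1$, $\operatorname{Re}\eta_{kN}$ cannot tend to zero. The plan is $(1/n+\operatorname{Re}\eta_{kN}/\sqrt n)I$, so its marginal error does not tend to zero either. □

**Proof of Proposition 3.** On $\mathbb C$, take the operators $0$, $-i\omega/(\rho N)$ and $\frac L2(1-e^{i\omega/2})$. The second is skew, and the third is $1/L$-cocoercive. Then
$$y_{j+1}=\frac{y_j-\frac{c}{2N^2}(1-e^{i\omega/2})y_{kN}}{1-i\omega/N}.$$
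One block multiplies $y_{kN}$ by a number of modulus
$$1+\frac1{2N}\Big(c\big(1-\cos\tfrac\omega2\big)\frac{\sin(\omega/2)}{\omega/2}-\omega^2\Big)+O(N^{-2}).$$
The bracket equals $(c/8-1)\omega^2+O(\omega^4)$, which is positive for a small fixed $\omega>0$. □

## B CONVERGENCE GUARANTEES

**Normalization.** Translate by $x^\star$, and subtract from $f,g,h$ the affine minorants determined by $y^\star$, whose slopes sum to zero. This only translates the iterates. After rescaling, we may assume that $L=1$, that $y^\star=x^\star=0$, and that $f,g,h$ each attain their minimum value $0$ at $0$. Write $\rho=c/N^2$. For $j\in\mathcal B_k$, set
$$d_j=z_j-x_j,\qquad u_j=\rho\xi_{k-\sigma},\qquad w_j=y_j-x_j,\qquad b_j=-w_j-d_j-u_j .$$
Then $w_j\in\rho\partial f(x_j)$ and $b_j\in\rho\partial g(z_j)$. Both $x_j$ and $w_j$ are nonexpansive functions of $y_j$. Let
$$a_k=N\sum_{j\in\mathcal B_k}\|d_j\|^2,\qquad \bar z_k=\frac1N\sum_{j\in\mathcal B_k}z_j,$$
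so that $\sum_{j\in\mathcal B_k}\|d_j\|\le\sqrt{a_k}$.

**Energy identity.** Define the sum of Bregman distances
$$D_{ij}=\rho f(x_i)-\rho f(x_j)-\langle w_j,x_i-x_j\rangle+\rho g(z_i)-\rho g(z_j)-\langle b_j,z_i-z_j\rangle\ge0 .$$
Substituting the definitions gives
$$\|y_{i+1}-y_{j+1}\|^2-\|y_i-y_j\|^2+\|d_i-d_j\|^2+2\langle u_i-u_j,z_i-z_j\rangle=-2(D_{ij}+D_{ji}).\tag{4}$$
Comparing with the fixed point instead, and summing over a block, yields
$$N\|y_{(k+1)N}\|^2+a_k+2c\langle\xi_{k-\sigma},\bar z_k\rangle\le N\|y_{kN}\|^2.\tag{5}$$

### B.1 Every block length

For $k\ge\sigma$, cocoercivity gives $\langle\xi_{k-\sigma},\bar z_k\rangle\ge-\frac14\|\bar z_k-x_{(k-\sigma)N}\|^2$. Also,
$$\|\bar z_k-x_{kN}\|\le\sum_{l=0}^{N-1}\frac{N-l}N\|d_{kN+l}\|\le\vartheta_N\sqrt{a_k}.$$
Therefore
$$N\|y_{(k+1)N}\|^2\le N\|y_{kN}\|^2-a_k+\frac c2(\sigma+\vartheta_N)(\sigma a_{k-1}+\vartheta_Na_k).\tag{6}$$

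**Lemma 1.** *If $\sum_ka_k<\infty$, then $y_j$ converges to a fixed point of $T_{\rm DY}$.*

*Proof.* By (6), the distance from $y_{kN}$ to each fixed point converges. Moreover,
$$\|y_{kN}-T_{\rm DY}y_{kN}\|\le\|d_{kN}\|+\rho\sqrt{a_{k-1}}\to0 .$$
So $y_{kN}$ has a cluster point, which is a fixed point and hence the limit. Within block $k$, the iterates move by at most $\sqrt{a_k}$. □

**Proof of Proposition 1.** If $c(\sigma+\vartheta_N)^2<2$, summing (6) gives $\sum_k a_k<\infty$. □

### B.2 Equipartition

From now on, $c\le\bar c$ and $N$ is large. Implied constants may depend on $\bar c$, the admissible pair, and the fixed parameters $Q,M,\varepsilon$ below. They never depend on $N$, the horizon $K$, or the problem.

The Douglas–Rachford map $\bar T(\cdot,\xi)$ is nonexpansive, and $\bar T(y,\cdot)$ is $\rho$-Lipschitz. Hence
$$\|y_{j+1}\|\le\|y_j\|+\|u_j\|,\qquad\|d_{j+1}\|\le\|d_j\|+\|u_{j+1}-u_j\|.\tag{7}$$
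Let $Y_k=\max\{r_0,\|y_0\|,\|y_N\|,\dots,\|y_{kN}\|\}$. By (7), $\|y_j\|\le(1+c/N)Y_k$ for $kN\le j\le(k+1)N$. Thus all iterates in block $k$ are $O(Y_k)$, and $Y_{2N}\le e^{2c}r_0$. By (5), $a_k=O(Nr_0^2)$ for $k\le2N$.

Fix $K\ge2N$ and put
$$S=\sum_{k<K}a_k,\qquad\mathcal E=\frac S{\sqrt N}+Y_K^2+Nr_0^2 .$$

**Lemma 2.** *For $k\ge\sigma$,*
$$\sqrt{a_{k+1}}\le N\max_{j\in\mathcal B_{k+1}}\|d_j\|\le\sqrt{a_k}+\frac cN\sqrt{a_{k-\sigma}}.\tag{8}$$
*Moreover, $a_k\le(1+c)^2S/N$ for $N\le k<K$.*

*Proof.* By (7), $\|d_j\|$ is non-increasing within a block, so its last value in $\mathcal B_k$ is at most $\sqrt{a_k}/N$. The change of gradient adds at most $\rho\sqrt{a_{k-\sigma}}$. This proves (8). Next, choose $i\in(k-N,k]$ with $a_i\le S/N$. Iterating (8) and using Cauchy–Schwarz gives $\sqrt{a_k}\le\sqrt{S/N}+(c/N)\sqrt{NS}$. □

**Lemma 3.** *For a fixed integer $Q$, the sum of $D_{ij}$ over $0\le i,j<KN$ with $|i-j|\le QN$ is $O(S+Nr_0^2)$.*

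*Proof.* Fix $1\le r\le QN$, and sum (4) over the pairs $(j+r,j)$ with $0\le j<KN-r$:
$$2\sum_j(D_{j+r,j}+D_{j,j+r})\le\|y_r-y_0\|^2+2\sum_j\|u_{j+r}-u_j\|\,\|z_{j+r}-z_j\|.$$
For $j\in\mathcal B_k$ with $k\ge1$, the two factors are at most $\rho A$ and $2A$, where $A$ is the sum of $\sqrt{a_l}$ over $k-1\le l\le k+Q$, $l<K$. For $j\in\mathcal B_0$, their product is $O(r_0^2/N^2)$. The right side is therefore $O(r_0^2+S/N)$. Now sum over $r$. □

**Truncation.** In sums over $\mathbb Z$, we set $x_j,w_j,z_j,d_j$ to zero for $j\notin[0,KN)$, and $\xi_k,a_k$ to zero for $k\notin[0,K)$.

Every expression attached to a block $k$ below involves only indices within $Q'N$ of $kN$, for a fixed integer $Q'$. Call $k$ *interior* if $Q'+2\le k\le K-Q'-2$, and let $\hat a_k=\sum_{|l-k|\le Q'+2}a_l$. Then $\sum_k\hat a_k=O(S)$. For interior $k$ and such indices $i,j$, truncation has no effect, and (8) gives
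$$N\|d_j\|+\|x_i-x_j\|+\|z_i-z_j\|+N^2\|u_i-u_j\|=O\big(\sqrt{\hat a_k}\big).\tag{9}$$
Only $O(1)$ other blocks contribute non-zero terms.

On $[-\pi N,\pi N]$, let $\omega_N=2N\sin(\omega/2N)$ and
$$d\nu(\omega)=\frac1{2\pi}\Big\|\sum_jd_je^{-i\omega j/N}\Big\|^2d\omega .$$
By Parseval's identity, $\nu$ has total mass $S$.

A *filter* is a real sequence $\alpha$ supported in $[-QN,QN]$, with $\sum_l\alpha_l=0$ and $\|\alpha\|_1\le Q$. We write $\hat\alpha(\omega)=\sum_l\alpha_le^{i\omega l/N}$ and $x^\alpha_j=\sum_l\alpha_lx_{j+l}$, and likewise for the other sequences. Finally, let
$$F_M(\omega)=\Big|\frac1M\sum_{r=0}^{M-1}e^{2ir\omega}\Big|^2 .$$

**Lemma 4 (equipartition).** *For fixed $Q,M$ and every filter $\alpha$,*
$$\sum_{k\in\mathbb Z}\|x^\alpha_{kN}\|^2\le\frac12\int(1+F_M)\frac{|\hat\alpha|^2}{\omega_N^2}\,d\nu+O(\mathcal E).$$

*Proof.* Non-interior blocks contribute $O(Y_K^2)$ to each sum over $k\in\mathbb Z$ below. We absorb these contributions into $O(\mathcal E)$.

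*Step 1: smoothing.* Replace $\alpha$ by the average of its shifts by $0,1,\dots,\lceil\sqrt N\rceil-1$. This does not increase $|\hat\alpha|$. For interior $k$, (9) shows that $x^\alpha_{kN}=O(\sqrt{\hat a_k})$ changes by $O(\sqrt{\hat a_k/N})$. The left side thus changes by $O(\mathcal E)$, and we may assume $\|\alpha\|_\infty=O(N^{-1/2})$.

*Step 2: the cross terms are small.* Let $e(i,j)=\sum_{l,l'}|\alpha_l||\alpha_{l'}|D_{i+l,j+l'}$. Sum the Bregman distances of $f$, or those of $g$, with weights $\alpha_l\alpha_{l'}$. Since $\sum_l\alpha_l=0$, every term that depends on only one of $l,l'$ cancels. Hence
$$|\langle x_i^\alpha,w_j^\alpha\rangle|+|\langle z_i^\alpha,b_j^\alpha\rangle|\le e(i,j).\tag{10}$$
For $o,o'\in\{-1,0,1\}$ and either sign, we claim that
$$\sum_{k\text{ interior}}\ \sum_{|t|\le MN}e(kN+t+o,\ kN\pm t+o')=O(\mathcal E).\tag{11}$$
Each integer equals $kN+t$ for at most $2M+1$ pairs $(k,t)$. So a given $D_{ij}$ has total coefficient at most $(2M+1)\|\alpha\|_1\|\alpha\|_\infty=O(N^{-1/2})$. It occurs only if $|i-j|=O(N)$. Lemma 3 now gives (11).

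*Step 3: a discrete wave equation.* Put $X(i,j)=\langle x_i^\alpha,x_j^\alpha\rangle$, $W(i,j)=\langle w_i^\alpha,w_j^\alpha\rangle$, and
$$\delta_{ij}=X(i,j+1)-X(i,j)+W(i+1,j)-W(i,j).$$
Near an interior block, expand $\langle z^\alpha_i,b^\alpha_j\rangle$ using $z=x+d$, $b=-w-d-u$ and $d_j=(x_{j+1}-x_j)+(w_{j+1}-w_j)$. This gives
$$\delta_{ij}=\langle x^\alpha_i,w^\alpha_j\rangle-\langle x^\alpha_i,w^\alpha_{j+1}\rangle-\langle x^\alpha_{i+1},w^\alpha_j\rangle-\langle z^\alpha_i,b^\alpha_j\rangle-\langle d^\alpha_i,d^\alpha_j\rangle-\langle z^\alpha_i,u^\alpha_j\rangle .$$
By (9), (10) and $\sum_l\alpha_l=0$,
$$|\delta_{ij}|\le e(i,j)+e(i,j+1)+e(i+1,j)+O(\hat a_k/N^2).\tag{12}$$
For $E=X+W$ and $H=X-W$, symmetry of $X$ and $W$ yields
$$E(i+1,i+1)-E(i,i)=2\delta_{ii}+\|x^\alpha_{i+1}-x^\alpha_i\|^2+\|w^\alpha_{i+1}-w^\alpha_i\|^2,\tag{13}$$
$$H(i+1,j)-H(i,j+1)=\delta_{ji}-\delta_{ij}.\tag{14}$$
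The two squares in (13) are $O(\hat a_k/N^2)$.

*Step 4: along the diagonal.* Telescope (13) within each interior block and average over the endpoint. Use (10)–(12) and $E(j,j)=\|y_j^\alpha\|^2-2\langle x_j^\alpha,w_j^\alpha\rangle$. This gives the first inequality in
$$\sum_kE(kN,kN)\le\frac1N\sum_{k\text{ interior}}\sum_{j\in\mathcal B_k}\|y^\alpha_j\|^2+O(\mathcal E)\le\int\frac{|\hat\alpha|^2}{\omega_N^2}\,d\nu+O(\mathcal E).\tag{15}$$
For the second, write $y_j^\alpha=\sum_l\tilde\alpha_ld_{j+l}$ with $\tilde\alpha_l=\sum_{l'>l}\alpha_{l'}$. The symbol of $\tilde\alpha$ is $\hat\alpha/(e^{i\omega/N}-1)$. Extend the sum to all $j\in\mathbb Z$ and apply Parseval's identity.

*Step 5: along the antidiagonal.* Telescoping (14) and using (11) and (12), we get for integers $|r|\le M$
$$\sum_kH\big((k+r)N,(k-r)N\big)=\sum_kH(kN,kN)+O(\mathcal E).\tag{16}$$
Define $\beta$ by $x^\beta_j=\frac1M\sum_{r=0}^{M-1}x^\alpha_{j+2rN}$. It is a filter for a larger $Q$, with $\|\beta\|_\infty=O(N^{-1/2})$ and $|\hat\beta|^2=F_M|\hat\alpha|^2$. Denote its kernels by $E^\beta$ and $H^\beta$. Then
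$$\sum_kH^\beta(kN,kN)=\frac1{M^2}\sum_{r,r'}\sum_kH\big((k+2r)N,(k+2r')N\big)=\sum_kH(kN,kN)+O(\mathcal E),$$
where we shifted $k$ by $r+r'$ and applied (16). Since $2X=E+H$, and $H^\beta\le E^\beta$ on the diagonal,
$$2\sum_kX(kN,kN)\le\sum_kE(kN,kN)+\sum_kE^\beta(kN,kN)+O(\mathcal E).$$
Applying (15) to $\alpha$ and to $\beta$ completes the proof. □

### B.3 The frequency criterion

**Proof of Theorem 3.** Consider the finitely supported sequences $\xi_k$, $\mathsf x_k=x_{kN}$ and $\mathsf z_k=\bar z_{k+\sigma}$, with the $\ell^2(\mathbb Z)$ inner product. Trigonometric polynomials act on them, with $e^{i\omega}$ as the shift $\mathsf x_k\mapsto\mathsf x_{k+1}$.

*The proximal steps.* For each $r$ with $\mu_r>0$, sum (4) over the pairs $(j+rN,j)$ with $0\le j<(K-r)N$:
$$N\sum_j\|d_{j+rN}-d_j\|^2+2c\sum_{k=0}^{K-r-1}\langle\xi_{k+r-\sigma}-\xi_{k-\sigma},\bar z_{k+r}-\bar z_k\rangle\le N\|y_{rN}-y_0\|^2 .$$
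Now truncate, and extend both sums to $\mathbb Z$. The first gains the first $r$ and the last $r$ of the $a_k$, which total $O(Nr_0^2+S/N)$ by Lemma 2. The second changes by $O(Y_K^2)$. Weight these inequalities by $\mu_r$, and add $\mu_0$ times the sum of (5) over $k<K$:
$$\mu_0N\|y_{KN}\|^2+\int\mu\,d\nu+2c\langle\xi,\mu\mathsf z\rangle\le O(\mathcal E).\tag{17}$$

*The gradient.* Since $\nabla h(0)=0$, the truncated sequences satisfy $\xi_k=\nabla h(\mathsf x_k)$ for all $k\in\mathbb Z$. Convexity and smoothness give (Nesterov, 2004, Theorem 2.1.5)
$$h(\mathsf x_{k+r})\ge h(\mathsf x_k)+\langle\xi_k,\mathsf x_{k+r}-\mathsf x_k\rangle+\tfrac12\|\xi_{k+r}-\xi_k\|^2 .$$
Sum over $k$, weight by $m_r$, and add $\mu_0$ times $\langle\xi,\mathsf x\rangle\ge\|\xi\|^2$. The result is the Zames–Falb inequality
$$\langle\xi,m\mathsf x\rangle\ge\langle\xi,(\operatorname{Re}m)\xi\rangle .$$
Given $\varepsilon>0$, choose a real cosine polynomial $\varphi$ with $1\le\varphi^2\operatorname{Re}m\le1+\varepsilon$. Completing the square gives
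$$\langle\xi,\mu\mathsf z\rangle\ge\langle\xi,(\operatorname{Re}m)\xi\rangle+\langle\xi,\mu\mathsf z-m\mathsf x\rangle\ge-\tfrac14\|\varphi(\mu\mathsf z-m\mathsf x)\|^2.\tag{18}$$

*Combining the bounds.* Let $G_N=\frac1N\sum_{j\in\mathcal B_\sigma}e^{i\omega j/N}$. Since $\mu(0)=m(0)$, the function $\hat\alpha=\varphi(\mu G_N-m)$ is the symbol of a filter, with $Q$ independent of $N$. Because $z=x+d$, (9) shows for interior $k$ that
$$\big(\varphi(\mu\mathsf z-m\mathsf x)\big)_k=x^\alpha_{kN}+O\big(\sqrt{\hat a_k}/N\big).$$
The squared norm in (18) therefore equals $\sum_k\|x^\alpha_{kN}\|^2+O(\mathcal E)$. Lemma 4, (17) and (18) give
$$\mu_0N\|y_{KN}\|^2+\int\mu\,\big[1-c(1+\varepsilon)(1+F_M)R_N\big]\,d\nu\le O(\mathcal E),\tag{19}$$
where $R_N=|\mu G_N-m|^2/(4\omega_N^2\mu\operatorname{Re}m)$.

We have $F_M\le1$, and $F_M\to0$ uniformly at any positive distance from $\pi\mathbb Z$. Since $R$ is uniformly continuous, $\limsup_M\sup_\omega(1+F_M)R\le\kappa(\mu,m)$. We can therefore fix $\varepsilon$ and $M$ with
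$$\bar c(1+\varepsilon)(1+F_M)R\le1-2\varepsilon\quad\text{on }\mathbb R .$$
Furthermore, $\sup_{|\omega|\le\pi N}|R_N-R|\to0$. Indeed, both functions are $O(\omega^{-2})$ uniformly, and the entire functions $(\mu G_N-m)/\omega$ and $\omega_N/\omega$ converge locally uniformly. So for large $N$, the bracket in (19) is at least $\varepsilon$, and
$$N\|y_{KN}\|^2+\varepsilon S\le C_1\big(S/\sqrt N+Y_K^2+Nr_0^2\big).$$
Absorbing $S/\sqrt N$ into the left side, we obtain for every $K\ge2N$
$$\|y_{KN}\|^2+\frac{\varepsilon S}{2N}\le C_1\Big(\frac{Y_K^2}N+r_0^2\Big).$$
Since $Y_K$ is non-decreasing, $Y_K^2\le Y_{2N}^2+C_1(Y_K^2/N+r_0^2)$. For $N\ge2C_1$, this gives $Y_K=O(r_0)$, and then $\sum_{j<KN}\|d_j\|^2=S/N=O(r_0^2)$. Let $K\to\infty$ and apply Lemma 1. □

Theorem 1 follows from Theorem 3 and Proposition 2. Corollary 1 follows from Theorems 1 and 2.

**Proof of Corollary 2.** We return to the original coordinates. The plans converge because $y_j$ does. Let $j\in\mathcal B_k$ with $k\ge\sigma$, and let $x^-=x_{(k-\sigma)N}$. The two projection inequalities give (Lindbäck et al., 2026, Lemma 2)
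$$2\rho\langle\nabla h(x^-),z_j-x^\star\rangle\le\|y_j-x^\star\|^2-\|y_{j+1}-x^\star\|^2 .$$
The inner product is at least $h(z_j)-h(x^\star)-\frac L2\|z_j-x^-\|^2$. These last squares are summable, since $\sum_ka_k<\infty$. By convexity, the average of $z_0,\dots,z_{J-1}$ has suboptimality $O(1/J)$. It has exact marginals, and differs from the average plan by $(y_J-y_0)/J$. □

## C THE MULTIPLIERS

This appendix proves Proposition 2. By symmetry, we take $\omega\ge0$.

### C.1 The sequential version

Let $\phi=\omega/2$ and $s=\sin\phi$, and choose
$$\mu=1+(\pi-1)s^2,\qquad m=1+\tfrac12(1-e^{-i\omega}).$$
Then $\operatorname{Re}m=1+s^2$, and
$$e^{-i\phi}(\mu G-m)=\mu\Big(\frac{\sin\phi}\phi-\cos\phi\Big)+(\pi-3)s^2\cos\phi+2is^3 .$$
In particular, $R(0)=0$. The bracket equals $\phi\int_0^1v\sin(v\phi)\,dv$, so its modulus is at most $\phi/2$. Also $s^2|\cos\phi|\le\phi/2$, and $\phi^2\ge s^2+s^4/3\ge4s^4/3$. Therefore
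$$\frac{|\mu G-m|^2}{\phi^2}\le(0.58+1.08s^2)^2+3s^2\le\mu(1+s^2),$$
where the last difference is at least $0.66-1.12s^2+0.97s^4>0$. Thus $R\le1/16<2/\pi^3$ everywhere.

At $\omega=k\pi$ with $k\ge1$, we have $R=(1+k^{-2})/(2k^2\pi^3)$ for odd $k$, and $R=1/(4k^2\pi^2)$ for even $k$. The largest value is $R(\pi)=1/\pi^3$. Hence $\kappa=2/\pi^3=1/c_0$.

### C.2 The parallel version

Put $t=\cos\omega$ and $v=1-t$. For $\omega<\pi$, write $G=U(t)+iV(t)\sin\omega$, where
$$U=\frac{\sin2\omega-\sin\omega}\omega,\qquad V=\frac{(1+2t)\tan(\omega/2)}\omega .$$
Integrate the classical expansions
$$\cos s\omega={}_2F_1\big(-s,s;\tfrac12;\tfrac v2\big),\qquad\frac{\sin s\omega}{\sin\omega}=s\,{}_2F_1\big(1-s,1+s;\tfrac32;\tfrac v2\big)$$
over $s\in[1,2]$. Together with the series for $\arcsin^2$, they give
$$U=1-\tfrac73v+\tfrac{29}{45}v^2+\cdots,\qquad V=\tfrac32-\tfrac34v-\cdots,\qquad\omega^2=2v+\tfrac13v^2+\cdots.\tag{20}$$
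The omitted coefficients are non-negative for $U$ and $\omega^2$, and non-positive for $V$. So $U$ is convex and $V$ is concave.

Suppose the ratio defining $c_1$ has a critical point with value $c$. There, the function $\omega^2/c+U$, which is strictly convex in $t$, has a double zero. So this point is the unique minimizer $\omega_*$. A sign change of the derivative locates it in $(1.59557,1.59558)$. To the digits shown,
$$t_*=-0.02478,\qquad U(t_*)=-0.6576,\qquad V(t_*)=0.6106,\qquad 4/c_1=1.0332 .$$

**The pair.** Let
$$\mu^1=a(1-\cos\omega)+\tfrac b8(1-\cos4\omega),$$
$$m^1=(r-1)(1-\cos\omega)+(1-e^{-i\omega})+\tfrac14(1-e^{4i\omega}).$$
With $\psi=t^2(1+t)\in[0,2]$, their ratio is
$$\lambda=\frac{m^1}{\mu^1}=A(t)+iP(t)\sin\omega,\qquad A=\frac{r+2\psi}{a+b\psi},\qquad P=\frac{1+2t+2t^2}{a+b\psi}.$$
The conditions $A(t_*)=-U(t_*)$, $P(t_*)=V(t_*)$ and $A(1)=1$ are linear in $a,b,r$. We take their exact solution, which to four decimals is
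$$a=1.5575,\qquad b=1.7331,\qquad r=1.0237 .$$
The function $A$ increases with $\psi$, so $0.657\le A\le1$. The pair is admissible except that $\mu_0=0$, which we repair at the end. Its ratio is $R^1=|G-\lambda|^2/(4\omega^2A)$. We show in four ranges that $R^1\le1/c_1$.

**Range $0<\omega\le\pi/3$.** Here $v\le\frac12$ and $A\ge0.8$. Convexity gives $0\le U\le1-2v$, while
$$1-A=\frac{(2-b)(2-\psi)}{a+b\psi}\le v .$$
Thus $U\le A\le1$, and $(A-U)^2/A\le(1-U)^2$.

Next, $0.99\le P\le1.2$. After clearing the denominator, the lower bound concerns a concave cubic that is positive at $t=\frac12$ and $t=1$. The upper bound follows from $0.86-2t+2t^3>0$. Since $1.1\le V\le1.5-0.75v$, we get $|P-V|\le0.51-0.75v$. Using $\sin^2\omega\le2v$ and (20),
$$\frac{|G-\lambda|^2}{vA}\le v\big(\tfrac73-\tfrac{29}{45}v\big)^2+2.5(0.51-0.75v)^2\le0.66+3.54v-1.6v^2+0.42v^3 .$$
This is at most $1.033(2+v/3)\le4\omega^2/(c_1v)$, since the difference is monotone on $[0,\frac12]$ and the inequality holds at $v=\frac12$.

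**Range $\pi/3\le\omega\le2\pi/3$.** Let $\Phi=\omega^2/c_1+U$. The claim is equivalent to
$$(A+U)^2+(P-V)^2\sin^2\omega\le4A\Phi .$$
The function $\Phi$ has a double zero at $t_*$, and $\Phi''$ decreases in $t$ by (20). Hence $\Phi/(t-t_*)^2$ is at least its value at $t=\frac12$, which exceeds $1.028$. Write $[F]=(F(t)-F(t_*))/(t-t_*)$. It suffices to prove
$$([A]+[U])^2+([P]-[V])^2\le2.7\qquad\text{for }|t|\le\tfrac12 .\tag{21}$$
By convexity and concavity, the values at $t=\pm\frac12$ give
$$0.35\le[U]\le1.254,\qquad0.93\le[V]\le1.29 .$$
With $[\psi]=t^2+(1+t_*)(t+t_*)$, we also have
$$[A]=\frac{(2-bA(t_*))[\psi]}{a+b\psi},\qquad[P]=\frac{2(1+t+t_*)-bP(t_*)[\psi]}{a+b\psi}.$$
To three decimals, $2-bA(t_*)=0.860$ and the numerator of $[P]$ is $1.976+0.968t-1.058t^2$. This gives the following enclosures.

| $t$ | $a+b\psi$ | Numerator of $[P]$ | $[P]$ | $[A]$ |
|---|---|---|---|---|
| $[-\frac12,0]$ | $[1.557,1.775]$ | $[1.227,1.977]$ | $[0.69,1.27]$ | $[-0.15,0]$ |
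| $[0,\frac12]$ | $[1.557,2.208]$ | $[1.975,2.198]$ | $[0.89,1.42]$ | $[-0.02,0.293]$ |

The last entry uses $[\psi]\le t+t^2$, and that $(t+t^2)/(a+b\psi)$ increases on $[0,\frac12]$. In the two rows, the left side of (21) is at most $1.254^2+0.6^2<1.94$ and $1.547^2+0.49^2<2.64$, respectively.

**Range $2\pi/3\le\omega\le4\pi/3$.** Here $\psi\le4/27$, so $A\le0.73$. Also $1+2t+2t^2\le|t|$, so $|P\sin\omega|\le1/(2a)$. Thus $|\lambda|\le0.8$ and $|G|\le0.83$, which gives $R^1\le1.02/\omega^2<1/4$. In particular, $R^1(\pi)<1/8$.

**Range $\omega\ge4\pi/3$.** The bounds above show that $0<P\le1.4$ on $[-1,1]$. Thus $|\lambda|\le1.73$ and $|G|\le0.48$, which gives $R^1<1/8$.

**Making the pair admissible.** Let $m^0=1+\frac32(1-e^{-i\omega})$, and let $R^0$ be the ratio of the admissible pair $(1,m^0)$. We have $R^0(0)=0$ and $R^0(2\pi k)=1/(16\pi^2k^2)$ for $k\ne0$. So $R^0\le1/8$ within a fixed distance of $2\pi\mathbb Z$.

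For $\eta>0$, the pair $(\mu^1+\eta,\ m^1+\eta m^0)$ is admissible. By Cauchy–Schwarz, its ratio satisfies
$$R\le\frac{\mu^1R^1+\eta R^0}{\mu^1+\eta}.$$
Near $2\pi\mathbb Z$, this is at most $1/c_1$. Elsewhere $\mu^1$ is bounded away from zero, so $R\le R^1+O(\eta)$ uniformly. On $\pi\mathbb Z$, we get $R\le1/8+O(\eta)$. Since $1/4<1/c_1$, we conclude that $\kappa\le1/c_1+O(\eta)$. □
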